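\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathfrak I_T}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Var}{Var}

\title{One More Moment, Twice the Arms:\\
Individual Dynamic Effects in Randomized Panel Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized panel experiments are usually analyzed for average effects, possibly conditional on covariates. We ask what they reveal about the distribution of individual effects $l$ periods after treatment begins, when each unit has its own response curve and untreated outcomes are unrestricted. We prove a doubling law. Any design with $K$ distinct binary treatment paths, followed for long enough, identifies exactly $\lfloor\log_2K\rfloor$ moments of the effect at long lags, whatever the paths are. Thus the variance needs four arms, the skewness eight, and the kurtosis sixteen. For staggered adoption with a new cohort in each of $T$ periods, the number of identified moments has order $T/(l+1)$ when $l+1\le\sqrt T$ and order $\log(T-l+1)$ when $l\ge T/2$. Between these ranges we determine it up to a factor $\log T$, and for the first four moments we give exact conditions at every lag. The identified moments have unbiased design-based estimators, which also yield unbiased variance estimators for event-study contrasts.
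\end{abstract}

\section{Introduction}

A treatment introduced over time can set different units on different courses. A training program may raise some workers' earnings for years and others' for a few months. A drug may give lasting relief to one patient while its benefit wears off in another. Average effects at each lag hide these differences, and conditional average treatment effects (CATEs) show only the part that recorded covariates predict. In a two-arm experiment with one outcome, the rest is not identified: the data do not even determine the variance of the individual effect.

Panel experiments contain more information. \citet{zheng2026} show that randomized treatment timing makes products of lagged CATEs appear in the covariances of outcomes across periods. Under restrictions on the error covariance, they recover the lagged CATE vector up to sign without using the assignments. Their randomization test then selects a sign for each unit separately, as though each unit had its own effect curve. This suggests a question. Suppose each unit does have its own curve, and that we use the assignments, use moments of every order, and drop all restrictions on the errors. How much of the distribution of the lag-$l$ effect does the design identify?

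In this article, we answer the question through one integer, the number $m_l^*$ of identified moments at lag $l$. Scalar random coefficient models suggest that $K$ arms should give $K-1$ moments. This count is correct for staggered adoption when the lag is shorter than the gaps between start times. At long lags it is wrong by an exponential margin. Our main result, Theorem~\ref{thm:doubling}, shows that with enough follow-up
\[
m_l^*=\lfloor\log_2K\rfloor
\]
for \emph{every} set of $K$ binary treatment paths and all large $l$. Parallel-group, staggered-adoption, crossover and switchback designs all obey the same law, and further follow-up does not relax it. A product of $m$ outcomes contains $2^m$ kinds of terms, and each arm supplies one equation for them. A reduction modulo two shows that binary treatments never make these equations degenerate.

Our second result, Theorem~\ref{thm:complete}, follows the decline of $m_l^*$ across lags in the main design of \citet{zheng2026}, where a cohort starts in every period. The number of moments falls like $T/(l+1)$ at first and is logarithmic over the second half of the lags. The bounds match up to constants in both regimes and differ by at most a factor of order $\log T$ between them. These counts describe more than moments: for bounded effects, the worst-case ambiguity of the whole distribution has order $1/(m_l^*+1)$ in Wasserstein distance.

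Section~\ref{sec:related} reviews related work, and Section~\ref{sec:setup} sets out the model. Section~\ref{sec:id} gives the identification results. Section~\ref{sec:est} turns them into design-based estimators, and Section~\ref{sec:disc} discusses what remains open. Proofs are in Appendix~\ref{app:proofs}.

\section{Related work}\label{sec:related}

The closest literature concerns random coefficient models. With one regressor independent of the intercept and slope, $K$ support points identify the moments up to order $K-1$ \citep[Proposition~2]{hermann2023}. \citet{botosaru2026} treat short panels, where identification of the moments of a given order depends on whether the row spaces of the regressor histories share a null direction of that order. Our Lemma~\ref{lem:criterion} is a duality of the same kind, adapted to a single coefficient, and we do not claim that principle as new. The adaptation is needed because the full collection of second moments is never identified here. Our contribution is to solve the resulting algebraic problem for dynamic effects. Other panel approaches identify effect distributions by restricting the errors and their dependence on the effects \citep{arellano2012,botosaruliu2025}. We impose no such restrictions.

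A second strand studies individual effects in experiments. With two arms, their distribution and moments can be bounded \citep{heckman1997,fan2010,hashimoto2026}. Replicated crossover trials have long been recommended for estimating a subject-by-treatment variance component in a mixed model \citep{senn2016}. We share the idea that a stable individual response can be studied through repeated measurements. Here, however, the response is an arbitrary curve with unlimited carryover, and it may depend in any way on the untreated trajectory.

A third strand develops design-based inference for panels \citep{bojinov2021,athey2022,roth2023}. Variance estimators in this literature are conservative because the variance of individual effects cannot be estimated; \citet{roth2023} recover the part explained by early outcomes. Section~\ref{sec:est} recovers all of it, at the price of Assumption~\ref{ass:model} below. Unlike \citet{zheng2026}, we use the realized assignments. Our impossibility results therefore also apply to assignment-free methods under the same model.

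\section{Setup}\label{sec:setup}

Units are observed in periods $t\in[T]=\{1,\dots,T\}$. A treatment path is a vector $d\in\{0,1\}^T$, with switches $\delta_t=d_t-d_{t-1}$ and $d_0=0$. A \emph{design} $\D$ is a set of $K$ distinct paths, called arms. Each unit is assigned to an arm at random, independently of its covariates and potential outcomes, and each arm has positive probability. There is no interference. We drop the unit index until Section~\ref{sec:est}.

\begin{assumption}[Individual response curves]\label{ass:model}
Each unit has untreated outcomes $y=(y_1,\dots,y_T)$ and lagged effects $\tau=(\tau_0,\dots,\tau_{T-1})$ such that
\begin{equation}\label{eq:model}
Y_t(d)=y_t+\sum_{l=0}^{t-1}\delta_{t-l}\,\tau_l,\qquad t\in[T].
\end{equation}
\end{assumption}

Switching treatment on adds the unit's curve, and switching it off subtracts the same curve. In a \emph{staggered} design, each path switches on once, at a start time $a\in[T]$, or never, written $a=\infty$. Then \eqref{eq:model} reads
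\[
Y_t(a)=y_t+\tau_{t-a},\qquad \tau_l:=0\text{ for }l<0,
\]
and says only that there is no anticipation and that a unit's effect depends on exposure length alone. The \emph{complete} staggered design has start times $1,\dots,T,\infty$. The power analysis of \citet{zheng2026} uses this design and model, with $\tau$ a function of the covariates.

A \emph{population} is any law of $(y,\tau)$ on $\R^{2T}$ with finite moments of all orders. Two populations are \emph{equivalent} if they give $Y(d)=(Y_1(d),\dots,Y_T(d))$ the same law for every $d\in\D$. A parameter is \emph{identified} if it agrees on every pair of equivalent populations. For $0\le l<T$, define
\[
m_l^*=\max\{m\ge0:\ \E[\tau_l^r]\text{ is identified for all }r\le m\}.
\]
We call a polynomial in $(y,\tau)$ \emph{estimable} if it is identically equal to $\sum_{d\in\D}\varphi_d(Y(d))$ for some polynomials $\varphi_d$. The mean of an estimable polynomial is identified.

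\section{Identification of individual-effect moments}\label{sec:id}

\subsection{An algebraic criterion}

Introduce the generating functions
\[
y(x)=\sum_{t}y_tx^{t-1},\qquad \tau(x)=\sum_l\tau_lx^l,\qquad \delta_d(x)=\sum_t\delta_tx^{t-1}.
\]
Then $Y_t(d)$ is the coefficient of $x^{t-1}$ in $y(x)+\delta_d(x)\tau(x)$. For $S\subseteq[m]$, write $x_S=\prod_{j\in S}x_j$ and $\delta_{d,S}=\prod_{j\in S}\delta_d(x_j)$. A finite start time $a$ has $\delta_{d,S}=x_S^{a-1}$. Products of $m$ outcomes in arm $d$ are coefficients of
\begin{equation}\label{eq:expand}
\prod_{j=1}^m\{y(x_j)+\delta_d(x_j)\tau(x_j)\}
=\sum_{S\subseteq[m]}\delta_{d,S}\prod_{j\in S}\tau(x_j)\prod_{j\notin S}y(x_j).
\end{equation}
The target is the term $S=[m]$, and the other $2^m-1$ terms are nuisances.

Let $\I$ be the ideal of formal power series generated by $x_1^T,\dots,x_m^T$. An \emph{array of order $m$} is a family $(G_S)_{S\subseteq[m]}$ of real formal power series in $x_1,\dots,x_m$. It is \emph{null} for $\D$ if
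\begin{equation}\label{eq:null}
\sum_{S\subseteq[m]}\delta_{d,S}\,G_S\in\I\qquad\text{for all }d\in\D.
\end{equation}
It \emph{reaches lag $l$} if $G_{[m]}$ contains a monomial whose exponents are all at most $l$. A null array describes a change in the moments of $(y,\tau)$ that no arm detects.

\begin{lemma}\label{lem:criterion}
Fix $m\ge1$ and $0\le l<T$.
\begin{enumerate}
\item[(a)] If no null array of order $m$ reaches lag $l$, then every product $\tau_{l_1}\cdots\tau_{l_m}$ with $l_1,\dots,l_m\le l$ is estimable.
\item[(b)] Otherwise, $\E[\tau_l^m]$ differs between two equivalent compactly supported populations, and the same is true at every higher order.
\end{enumerate}
Hence $m_l^*+1$ is the least order of a null array reaching lag $l$. Moreover, $m_l^*$ is nonincreasing in $l$, and $m_l^*\le K-1$.
\end{lemma}

In the worst case, the first $m_l^*$ moments are all that the design reveals about $\tau_l$.

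\begin{proposition}[Ambiguity of the distribution]\label{prop:only}
Let $f$ and $g$ be smooth, compactly supported densities with the same moments up to order $m_l^*$. Suppose $f>0$ on a compact interval containing the support of $f-g$. Then there are equivalent populations under which $\tau_l$ has densities $f$ and $g$, respectively.

Let $\omega_l$ be the supremum of the $1$-Wasserstein distance between the laws of $\tau_l$, over equivalent pairs of populations with $|\tau_l|\le1$. Then
\[
\frac{2}{m_l^*+1}\le\omega_l\le\frac{\pi}{m_l^*+1}.
\]
\end{proposition}

\subsection{The doubling law}

Condition \eqref{eq:null} is a system of $K$ equations in $2^m$ unknown series. Counting them proves nothing by itself, since the system could be degenerate. The next lemma rules this out. Number the subsets of $[m]$ by $n(S)=\sum_{j\in S}2^{j-1}$, so that $[m]$ comes last.

\begin{lemma}\label{lem:rank}
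For any $k\le2^m$ distinct binary paths, the $k\times k$ matrix $(\delta_{d,S})$ with columns indexed by $\{S:n(S)<k\}$ has nonzero determinant in $\mathbb Z[x_1,\dots,x_m]$.
\end{lemma}

\begin{theorem}[Doubling law]\label{thm:doubling}
Let $\D$ consist of $K\ge2$ binary paths whose switches all occur in periods $s-w,\dots,s$, where $0\le w<s\le T$. Under Assumption~\ref{ass:model}:
\begin{enumerate}
\item[(a)] If $T\ge(l+Ks)\log_2K$, then $m_l^*\ge\lfloor\log_2K\rfloor$.
\item[(b)] If $l\ge Kw$, then $m_l^*\le\lfloor\log_2K\rfloor$, however large $T$ is.
\end{enumerate}
When both conditions hold, $\E[\tau_l^m]$ is identified if and only if $K\ge2^m$, and $\omega_l$ has order $1/\log K$.
\end{theorem}

The theorem covers the four designs considered by \citet{zheng2026}, once they are followed beyond their last switch. At long lags, the parallel-group and AB/BA designs identify only the mean. A repeated crossover design with $C$ independently randomized cycles has $2^C$ paths and identifies $C$ moments. A staggered design needs $2^C$ cohorts to do the same.

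Some restriction on the treatment values is necessary. If $K$ arms receive distinct real doses $c$ from a common time $a$, and the response is linear in dose, then $Y_{a+l}=y_{a+l}+c\tau_l$. This scalar model identifies $K-1$ moments at every observed lag.

\begin{example}[Three cohorts and four]\label{ex:four}
Let $T\ge3$, take start times $1,2,\infty$, and put
\[
p(\xi,\eta)=\eta_1^2-\eta_0\eta_2+\xi_2(\eta_2-\eta_1)+\xi_3(\eta_0-\eta_1).
\]
Consider the two centered Gaussian populations with
$\Var(\xi^\top y+\eta^\top\tau)=\|\xi\|^2+\|\eta\|^2\pm p(\xi,\eta)/3$.
Both covariance matrices are diagonally dominant. The form $p$ vanishes when $\eta=0$, and also when $\eta_k=\xi_{k+a}$ for $a=1$ or $a=2$, with $\xi_t=0$ for $t>T$. The populations are therefore equivalent, but $\Var(\tau_1)$ is $4/3$ in one and $2/3$ in the other.

Now add start time $3$, and write $C_a(t,u)=Y_t(a)Y_u(a)-Y_t(\infty)Y_u(\infty)$. For $k,l\le T-2$, direct expansion gives
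\begin{equation}\label{eq:four}
\begin{split}
(\tau_k-\tau_{k-1})(\tau_l-\tau_{l-1})
={}&C_1(k+1,l+1)-C_2(k+1,l+2)\\
&-C_2(k+2,l+1)+C_3(k+2,l+2).
\end{split}
\end{equation}
Summing over both indices shows that every product $\tau_k\tau_l$ with $k,l\le T-2$ is estimable.
\end{example}

\subsection{Staggered adoption}

For staggered designs we can say when the loss of information occurs.

\begin{proposition}\label{prop:onset}
Consider a staggered design with $K\ge2$ arms whose finite start times lie in $s-w,\dots,s$.
\begin{enumerate}
\item[(a)] If distinct start times differ by more than $l$ and $T\ge s+l$, then $m_l^*=K-1$.
\item[(b)] If $l\ge w$, then $m_l^*\le1+\log_{4/3}K$, however large $T$ is.
\end{enumerate}
\end{proposition}

Part (a) is the benchmark suggested by the scalar model. Part (b) shows that the count is already logarithmic once the lag is as long as the rollout. The next theorem covers every lag of the complete design.

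\begin{theorem}[Complete staggered design]\label{thm:complete}
In the complete staggered design, let $0\le l<T$ and $B=\lfloor T/(l+1)\rfloor$. Then
\begin{align}
m_l^*&\ge\max\bigl\{B,\ 1+\lfloor\log_2(T-l)\rfloor\bigr\},\label{eq:lower}\\
m_l^*&\le\min\Bigl\{\frac{2T}{l+2}+l+1,\ \ B\bigl(1+\log_{4/3}\min\{l+1,T-l\}\bigr)\Bigr\}.\label{eq:upper}
\end{align}
In particular,
\begin{align*}
\lfloor T/(l+1)\rfloor&\le m_l^*\le3T/(l+1)&&\text{if }l+1\le\sqrt T,\\
1+\lfloor\log_2(T-l)\rfloor&\le m_l^*\le1+2.41\log_2(T-l)&&\text{if }l\ge T/2.
\end{align*}
\end{theorem}

The two upper bounds use different null arrays. The first is built by antisymmetrizing over the variables while moving backward through the start times. It hides a moment of order $l+1$ from $\binom{l+2}{2}$ consecutive cohorts. The second comes from a dimension count. The count alone does not ensure that the array involves the target term, and we arrange this by reversing time in some of the variables.

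For the moments most often reported, the answer is exact. Let $T_l(m)$ be the least $T>l$ for which the complete design has $m_l^*\ge m$. Every longer complete design then also has $m_l^*\ge m$, since later periods can be discarded.

\begin{proposition}[Exact thresholds]\label{prop:table}
For $m\le4$, the values of $T_l(m)$ are
\begin{center}
\begin{tabular}{lcccc}
\toprule
&$l=0$&$l=1$&$l=2$&$l\ge3$\\
\midrule
Mean ($m=1$)&$1$&$2$&$3$&$l+1$\\
Variance ($m=2$)&$2$&$3$&$4$&$l+2$\\
Skewness ($m=3$)&$3$&$5$&$6$&$l+4$\\
Kurtosis ($m=4$)&$4$&$7$&$9$&$l+8$\\
\bottomrule
\end{tabular}
\end{center}
For every $m\ge2$ and $l\ge3^{m-2}$, we have $T_l(m)=l+2^{m-1}$.
\end{proposition}

\subsection{Summary of assumptions}

The results use randomization, no interference, finite moments, and Assumption~\ref{ass:model}. Untreated outcomes may be nonstationary, serially dependent, and dependent on the effects. Assumption~\ref{ass:model} is a real restriction: it holds unit by unit, whereas the additive model of \citet{zheng2026} restricts only conditional means. The positive results rely on it, and the negative results persist in any larger model.

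Identification here is over all populations. A particular population can reveal more, for example when an identified variance is zero. Nonidentification is nevertheless typical, since the proof of Lemma~\ref{lem:criterion}(b) applies at any population whose density is bounded below on some ball.

\section{Design-based estimation}\label{sec:est}

Estimability is an identity for each unit, so it needs no sampling model. Fix $N$ units with arbitrary values $(y_i,\tau_i)$. Assign them completely at random, with $N_d\ge2$ units in arm $d$, and let $A_i$ and $Y_i$ be the arm and observed outcomes of unit $i$. For an estimable polynomial $h(\tau)=\sum_d\varphi_d(Y(d))$, define
\begin{equation}\label{eq:estimator}
\hat h=\sum_{d\in\D}\frac1{N_d}\sum_{i:A_i=d}\varphi_d(Y_i).
\end{equation}

We also consider a contrast $\hat\theta=\sum_d\lambda_d^\top\bar Y_d$ of the arm means $\bar Y_d$. We require that $\theta_i=\sum_d\lambda_d^\top Y_i(d)$ be identically a linear combination of $\tau_{i,0},\dots,\tau_{i,l}$. Difference-in-means and difference-in-differences comparisons with not-yet-treated cohorts have this form. Let $\hat v_d$ be the sample variance of $\lambda_d^\top Y_i$ in arm $d$.

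\begin{proposition}\label{prop:unbiased}
\begin{enumerate}
\item[(a)] If $m\le m_l^*$, then \eqref{eq:estimator} with $h=\tau_l^m$ is unbiased for $N^{-1}\sum_i\tau_{i,l}^m$. If $m>m_l^*$, no estimator that is bounded on bounded sets is unbiased for it in every finite population.
\item[(b)] Suppose $m_l^*\ge2$, and let $\hat q$ be the estimator \eqref{eq:estimator} of $N^{-1}\sum_i\theta_i^2$. Then
\[
\hat V=\frac{N-1}{N}\sum_{d\in\D}\frac{\hat v_d}{N_d}-\frac{\hat q-\hat\theta^2}{N}
\]
is unbiased for the randomization variance of $\hat\theta$.
\end{enumerate}
\end{proposition}

In the complete design, part (b) applies to all lags but the last, and \eqref{eq:four} gives $\hat q$ explicitly. The estimator $\hat V$ can be negative in small samples. The same identity holds conditional on covariates $X$. It therefore identifies $\operatorname{Cov}(\tau_k,\tau_l\mid X)$ for $k,l\le T-2$, which is the heterogeneity that the lagged CATEs leave unexplained.

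\section{Discussion}\label{sec:disc}

Randomized treatment paths identify moments of individual response curves with no model for untreated outcomes. At long lags the number of moments depends only on the number of arms, and each further moment doubles that number. For a staggered rollout aimed at one lag, spacing the start times further apart than that lag gives one moment per additional cohort. When the variance of the whole curve is the target, four arms are necessary, and any four suffice with enough follow-up.

Two questions remain. Theorem~\ref{thm:complete} leaves a gap of order at most $\log T$ when $\sqrt T\ll l\ll T$, and we have not determined the exact order there. We have also not studied precision. The estimators are unbiased, but those for high moments or long lags may be noisy, and designs that identify the same moments may estimate them with very different variances.

\appendix
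\section{Technical proofs}\label{app:proofs}

\paragraph{Notation.}
For a power series $G$, let $\ord G$ be the least total degree of its monomials, with $\ord0=\infty$. Then $\ord(GH)=\ord G+\ord H$, and every element of $\I$ has $\ord\ge T$. A \emph{unit} is a series with nonzero constant term. We say that an array \emph{annihilates} the integer $a\ge1$ if $\sum_Sx_S^{a-1}G_S=0$. Two operations are used repeatedly.

\emph{Product.} Given null arrays for $\D$ and $\D'$, write them in disjoint sets of variables. The products $G_SG'_{S'}$ form a null array for $\D\cup\D'$, because the sum in \eqref{eq:null} factors. The orders add, and the product reaches lag $l$ if both factors do.

\emph{Delay.} For an integer $c\ge0$, replacing $G_S$ by $x_{[m]\setminus S}^cG_S$ leaves $G_{[m]}$ unchanged. If each $\delta_d(x)$ is also replaced by $x^c\delta_d(x)$, the sum in \eqref{eq:null} is multiplied by $x_{[m]}^c$. In particular, an array annihilating $a$ becomes one annihilating $a+c$.

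\subsection{Proof of Lemma~\ref{lem:criterion}}

\begin{proof}
(a) Arrays modulo $\I$ form a finite-dimensional vector space. By hypothesis, the coefficient of $x_1^{l_1}\cdots x_m^{l_m}$ in $G_{[m]}$ vanishes on the kernel of the linear map
\[
(G_S)_S\longmapsto\Bigl(\sum_S\delta_{d,S}G_S\bmod\I\Bigr)_{d\in\D}.
\]
It is therefore a fixed linear combination of the coefficients of the image. Apply this relation to $G_S=\prod_{j\in S}\tau(x_j)\prod_{j\notin S}y(x_j)$. By \eqref{eq:expand}, it expresses $\tau_{l_1}\cdots\tau_{l_m}$ as a linear combination of products $Y_{t_1}(d)\cdots Y_{t_m}(d)$.

(b) Multiply the array by a monomial and a constant so that $x_{[m]}^l$ has coefficient one in $G_{[m]}$. Define a homogeneous polynomial $p$ of degree $m$ in $\xi=(\xi_1,\dots,\xi_T)$ and $\eta=(\eta_0,\dots,\eta_{T-1})$ as follows. In each $G_S$, discard the monomials in $\I$, make the replacement
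\[
x_1^{e_1}\cdots x_m^{e_m}\longmapsto\prod_{j\in S}\eta_{e_j}\prod_{j\notin S}\xi_{e_j+1},
\]
and sum over $S$. The coefficient of $\eta_l^m$ in $p$ is one.

By \eqref{eq:model}, $\xi^\top Y(d)=\xi^\top y+\eta_d(\xi)^\top\tau$, where $\eta_d(\xi)_e=\sum_{t>e}\delta_{t-e}\xi_t$. This coordinate is the image of $x^e\delta_d(x)$ under the linear map sending $x^k$ to $\xi_{k+1}$ for $k<T$ and to zero otherwise. Applying that map in each variable to \eqref{eq:null} gives
\begin{equation}\label{eq:vanish}
p(\xi,\eta_d(\xi))=0\qquad\text{for all }\xi\in\R^T,\ d\in\D.
\end{equation}

We now use a standard device for constructing functions with vanishing projections \citep[see][]{smith1977}. For a Schwartz function $\chi$ on $\R^{2T}$, let $\nu=p(\partial_y,\partial_\tau)\chi$. Its Fourier transform is a constant multiple of $p\hat\chi$. By \eqref{eq:vanish}, the image of the signed measure $\nu$ under each map $(y,\tau)\mapsto Y(d)$ has zero Fourier transform, and so is zero. In particular, $\int\nu=0$.

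Choose $\chi$ smooth, supported in a ball, and with integral one. Integration by parts gives $\int\tau_l^m\nu=(-1)^mm!$. Let $Q$ be uniform on the ball. For small $\varepsilon>0$, $Q+\varepsilon\nu$ is a population equivalent to $Q$ with a different value of $\E[\tau_l^m]$.

Taking the product with the array $G_{\{1\}}=1$, $G_\emptyset=0$ raises the order by one and preserves both nullity and reach. This proves the claim about higher orders and, with (a), the description of $m_l^*+1$. An array reaching lag $l$ reaches all larger lags, so $m_l^*$ is nonincreasing. Finally, $G_{\{1\}}=1$, $G_\emptyset=-\delta_d$ is null for the single path $d$ and reaches every lag. The product over $d\in\D$ has order $K$, so $m_l^*\le K-1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:only}}

\begin{proof}
Let $m=m_l^*+1$, take $p$ from the preceding proof, and let $J$ be the interval in the statement. Since $f-g$ integrates every polynomial of degree less than $m$ to zero, it equals $h^{(m)}$ for a smooth $h$ supported in $J$. Let $\psi_R$ be the product of logistic densities of scale $R\ge1$ in the $2T-1$ coordinates other than $\tau_l$. Its derivatives satisfy $|\partial^\alpha\psi_R|\le C_\alpha R^{-|\alpha|}\psi_R$. Every monomial of $p$ other than $\eta_l^m$ differentiates $\psi_R$ at least once. Hence
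\[
p(\partial)\{h(\tau_l)\psi_R\}=(f-g)(\tau_l)\psi_R+\rho,
\qquad|\rho|\le CR^{-1}\mathbf 1_J(\tau_l)\psi_R,
\]
and $\rho$ integrates to zero over those $2T-1$ coordinates. For large $R$, both $f\psi_R+\rho$ and $g\psi_R$ are probability densities with all moments finite. Their $\tau_l$-marginals are $f$ and $g$. Their difference has the form $p(\partial)\chi$, so they are equivalent.

For the lower bound on $\omega_l$, put mass $2^{1-m}\binom mj$ at $-1+2j/m$, for even $j\in\{0,\dots,m\}$ in one law and odd $j$ in the other. The moments of order less than $m$ agree, because $m$th differences annihilate the corresponding polynomials. The supports are $2/m$ apart. Shrink both laws by the factor $1-2\varepsilon$ and convolve them with a smooth density supported in $[-\varepsilon,\varepsilon]$. Then mix in, with weight $\varepsilon$, a common smooth density supported in $[-1,1]$ and positive on $(-1,1)$. The resulting densities satisfy the first part. Letting $\varepsilon\to0$ gives $\omega_l\ge2/m$.

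For the upper bound, Jackson's theorem \citep[Chapter~4]{cheney1966} states that a $1$-Lipschitz function on $[-1,1]$ is uniformly within $\pi/(2m)$ of a polynomial of degree at most $m-1$. Equivalent populations give that polynomial the same mean. The dual formula for the Wasserstein distance then gives $\omega_l\le\pi/m$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:rank} and Theorem~\ref{thm:doubling}}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Apply the ring homomorphism $\mathbb Z[x_1,\dots,x_m]\to\mathbb F_2[z]$ that reduces coefficients modulo two and sends $x_j$ to $z^{2^{j-1}}$. Every $F\in\mathbb F_2[z]$ satisfies $F(z^2)=F(z)^2$. Writing $\bar\delta_d$ for the reduction of $\delta_d$, we obtain
\[
\delta_{d,S}\longmapsto\prod_{j\in S}\bar\delta_d(z)^{2^{j-1}}=\bar\delta_d(z)^{n(S)}.
\]
The image is thus a Vandermonde matrix with nodes $\bar\delta_d$. These nodes are distinct, because a binary path is recovered from $d_t\equiv\delta_1+\dots+\delta_t\pmod2$. The determinant has a nonzero image, so it is nonzero.
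\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:doubling}]
(a) Let $m=\lfloor\log_2K\rfloor$ and choose $2^m$ arms. By Lemma~\ref{lem:rank}, their matrix $(\delta_{d,S})$ has a nonzero determinant $\Lambda$. Its degree in each variable is at most $K(s-1)$. Multiplying \eqref{eq:null} by the adjugate matrix shows that every null array satisfies $\Lambda G_{[m]}\in\I$. If the array reached lag $l$, we would have
\[
T\le\ord\Lambda+\ord G_{[m]}\le mK(s-1)+ml<T.
\]
So no null array of order $m$ reaches lag $l$, and Lemma~\ref{lem:criterion} gives $m_l^*\ge m$.

(b) Let $m=\lfloor\log_2K\rfloor+1$. Then $K\le2^m-1=n([m])$, so the $K$ sets with $n(S)<K$ exclude $[m]$. Write $\delta_d(x)=x^{s-w-1}\tilde\delta_d(x)$, where $\deg\tilde\delta_d\le w$. The matrix $(\tilde\delta_{d,S})$ on these $K$ sets differs from that of Lemma~\ref{lem:rank} by monomial column factors. Its determinant $\Lambda$ is therefore nonzero, with degree at most $Kw$ in each variable. Cramer's rule gives polynomials $G_S$, $n(S)<K$, such that
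\[
\tilde\delta_{d,[m]}\Lambda+\sum_{n(S)<K}\tilde\delta_{d,S}G_S=0\qquad\text{for all }d\in\D.
\]
Set $G_{[m]}=\Lambda$, set the remaining entries to zero, and delay by $s-w-1$. This null array has order $m$ and reaches every lag $l\ge Kw$, so $m_l^*\le m-1$.

The last assertion follows from Lemma~\ref{lem:criterion} and Proposition~\ref{prop:only}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:onset}}

The proof uses one lemma for each part.

\begin{lemma}[An earlier cohort]\label{lem:early}
Let $a+l\le T$, and let every path of a nonempty design $\D'$ be untreated through period $a+l$. Adding the start time $a$ to $\D'$ increases $m_l^*$ by at least one.
\end{lemma}

\begin{proof}
Let $m-1$ be the value of $m_l^*$ for $\D'$. For $0\le j<m$, Lemma~\ref{lem:criterion} gives $\tau_l^j=\sum_{d\in\D'}\varphi_d(Y(d))$; the case $j=0$ is trivial. Every arm of $\D'$ has $Y_{a+l}(d)=y_{a+l}$, so $y_{a+l}^{m-j}\tau_l^j$ is also estimable. Hence so is
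\[
\tau_l^m=Y_{a+l}(a)^m-\sum_{j<m}\binom mj y_{a+l}^{m-j}\tau_l^j.\qedhere
\]
\end{proof}

\begin{lemma}[Counting and time reversal]\label{lem:count}
Any $q\ge1$ start times lying within $l+1$ consecutive periods are annihilated by an array of order $r=1+\lfloor\log_{4/3}q\rfloor$ that reaches lag $l$.
\end{lemma}

\begin{proof}
Choose an integer $c\ge1$ with $|a-c|\le(l+1)/2$ for each start time $a$. We seek polynomials $H_S$, $S\subseteq[r]$, of degree at most $l$ in each variable, such that
\begin{equation}\label{eq:laurent}
\sum_{S\subseteq[r]}x_S^{a-c}H_S=0\qquad\text{for each start time }a.
\end{equation}
There are $2^r(l+1)^r$ unknown coefficients. For a given $a$, each exponent in \eqref{eq:laurent} lies in $\{0,\dots,l\}\cup\{a-c,\dots,a-c+l\}$, which has at most $3(l+1)/2$ elements. There are thus at most $q(3/2)^r(l+1)^r$ linear equations. Since $q<(4/3)^r$, a nonzero solution exists.

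Choose $S_0$ with $H_{S_0}\ne0$, and let $U=[r]\setminus S_0$. Let $\iota$ be the substitution $x_j\mapsto x_j^{-1}$ for $j\in U$, and note that $x_U\,\iota(x_S)=x_{S\triangle U}$. Define
\[
H'_{S\triangle U}=x_U^l\,\iota(H_S).
\]
These are again polynomials of degree at most $l$ in each variable, and $H'_{[r]}\ne0$. Applying $\iota$ to \eqref{eq:laurent} and multiplying by $x_U^{a-c+l}$ shows that they also solve \eqref{eq:laurent}. The array $G_S=x_{[r]\setminus S}^{c-1}H'_S$ has the required properties.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:onset}]
For (a), begin with the latest arm and add the others in decreasing order of start time. Lemma~\ref{lem:early} gives $m_l^*\ge K-1$, and Lemma~\ref{lem:criterion} gives equality. For (b), apply Lemma~\ref{lem:count} to the finite start times. Take the product with $G_{\{1\}}=1$, $G_\emptyset=0$, which is null for a never-treated arm. The result has order at most $2+\log_{4/3}K$ and reaches lag $l$.
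\end{proof}

\subsection{Proof of Theorem~\ref{thm:complete}}

Write $\Delta_r=\prod_{1\le i<j\le r}(x_j-x_i)$. This polynomial has total degree $\binom r2$ and degree $r-1$ in each variable.

\begin{lemma}[Antisymmetrization]\label{lem:alt}
For every $r\ge1$, an array of order $r$ with $G_{[r]}=\Delta_r$ annihilates $1,\dots,\binom{r+1}2$. In particular, this array reaches lag $r-1$.
\end{lemma}

\begin{proof}
We construct by induction a sequence of the form
\begin{equation}\label{eq:Phi}
\Phi_r(a)=\sum_{U\subseteq[r]}H_U\,x_U^{1-a},\qquad
H_\emptyset=\Delta_r,\qquad\ord H_U\ge\binom r2,
\end{equation}
that vanishes for $1\le a\le\binom{r+1}2$. Here $a\in\mathbb Z$, and the $H_U$ are power series not depending on $a$. The lemma then follows with $G_S=H_{[r]\setminus S}$, because $\sum_Sx_S^{a-1}G_S=x_{[r]}^{a-1}\Phi_r(a)$.

Take $\Phi_1(a)=1-x_1^{1-a}$. For $r\ge2$, put $F(a)=\Phi_{r-1}(a-r)$. This vanishes for $r<a\le\binom{r+1}2$. For $a\le r$, its terms are $H_Ux_U^{1+r-a}$ with $1+r-a\ge1$, so
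\begin{equation}\label{eq:F}
F(a)=\Delta_{r-1}+\Bigl\{\text{a power series with }\ord>\tbinom{r-1}2\Bigr\}.
\end{equation}
It remains to cancel the values at $a=1,\dots,r$.

Let $\Alt f=\frac1{(r-1)!}\sum_\sigma\operatorname{sgn}(\sigma)\,\sigma f$, where $\sigma$ runs over the permutations of $x_1,\dots,x_r$. Expanding the Vandermonde determinant gives $\Alt(x_r^{r-1}\Delta_{r-1})=\Delta_r$. Define
\[
\Psi_0(a)=\Alt\{x_r^{r-1}F(a)\},\qquad
\Psi_b(a)=\Alt\{x_r^{r-1+b-a}F(a)\},\quad b\in[r].
\]
All of these vanish for $r<a\le\binom{r+1}2$. For $a\in[r]$, the displayed exponents of $x_r$ are nonnegative, so each $\Psi_b(a)$ is an alternating power series. Every homogeneous component of such a series is divisible by $\Delta_r$. Hence $\Psi_b(a)=\Delta_r\psi_b(a)$ for power series $\psi_b(a)$, $0\le b\le r$.

For $a,b\in[r]$, \eqref{eq:F} gives $\ord\Psi_b(a)\ge\binom r2+b-a$, and the lowest-degree part of $\Psi_a(a)$ is $\Delta_r$. The constant term of $\psi_b(a)$ is therefore zero for $b>a$ and one for $b=a$. So the determinant of $(\psi_b(a))_{a,b\in[r]}$ is a unit, and there are power series $c_1,\dots,c_r$ with
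\[
\sum_{b=1}^rc_b\psi_b(a)=\psi_0(a),\qquad a\in[r].
\]
The sequence $\Phi_r=\Psi_0-\sum_bc_b\Psi_b$ vanishes for $1\le a\le\binom{r+1}2$.

To check the form \eqref{eq:Phi}, let $H_U$, $U\subseteq[r-1]$, be the coefficients of $\Phi_{r-1}$. Then
\begin{align*}
x_r^{r-1}F(a)&=\sum_U\bigl(x_r^{r-1}x_U^rH_U\bigr)x_U^{1-a},\\
x_r^{r-1+b-a}F(a)&=\sum_U\bigl(x_r^{r-2+b}x_U^rH_U\bigr)x_{U\cup\{r\}}^{1-a}.
\end{align*}
Each coefficient in parentheses is a power series with $\ord\ge\binom{r-1}2+r-1=\binom r2$. Permuting variables and multiplying by $c_b$ preserve this property. Only $\Psi_0$ contributes to the empty set, and it contributes $\Alt(x_r^{r-1}\Delta_{r-1})=\Delta_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
\emph{Lower bounds.} The start times $1+j(l+1)$, $0\le j<B$, together with $\infty$, satisfy Proposition~\ref{prop:onset}(a). Hence $m_l^*\ge B$.

Next let $m\ge1$ satisfy $2^{m-1}\le T-l$, and consider a null array of order $m$. The never-treated arm gives $G_\emptyset\in\I$. Thus $\sum_Sx_S^{a-1}G_S\in\I$ for $a>T$ as well as for $a\in[T]$. It follows that $\sum_SP(x_S)G_S\in\I$ for every polynomial $P$ with coefficients in $\R[x_1,\dots,x_m]$. Take $P(z)=\prod_{S\ne[m]}(z-x_S)$. Only the term $S=[m]$ survives, and
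\[
P(x_{[m]})=\prod_{S\ne[m]}x_S\,(x_{[m]\setminus S}-1)
=x_{[m]}^{2^{m-1}-1}\times\text{a unit}.
\]
Every monomial of $G_{[m]}$ therefore has an exponent of at least $T-2^{m-1}+1>l$. The array does not reach lag $l$, so $m_l^*\ge m$. This proves \eqref{eq:lower}.

\emph{Upper bounds.} The array $G_{\{1\}}=x_1^l$, $G_\emptyset=0$ reaches lag $l$ and is null for all start times $a>T-l$, including $\infty$. By taking the product with it, we see that
\begin{equation}\label{eq:reduce}
m_l^*\le r\quad\text{if an array of order $r$ reaches lag $l$ and annihilates }1,\dots,T-l.
\end{equation}
Cover $1,\dots,T-l$ by runs of $\binom{l+2}2$ consecutive integers. Use a delayed copy of the array of Lemma~\ref{lem:alt}, with $r=l+1$, for each run. Their product has order
\[
(l+1)\Bigl\lceil\frac{2(T-l)}{(l+1)(l+2)}\Bigr\rceil\le\frac{2T}{l+2}+l+1.
\]
Alternatively, split $1,\dots,T-l$ into $\lceil(T-l)/(l+1)\rceil=B$ runs, each of length at most $\min\{l+1,T-l\}$. Applying Lemma~\ref{lem:count} to each run gives the second bound in \eqref{eq:upper}.

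The two special cases follow because $l+1\le T/(l+1)$ in the first, $B=1$ in the second, and $1/\log_2(4/3)<2.41$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:table}}

For a family $\mathcal F$ of subsets of $[r]$, consider the distinct unordered pairs $\{U,U'\}=\{S\setminus S',S'\setminus S\}$ arising from $S,S'\in\mathcal F$ with neither set contained in the other. Let $\Lambda_{\mathcal F}$ be the product of the factors $x_U-x_{U'}$, one for each such pair, with any choice of signs.

\begin{lemma}[Divided differences]\label{lem:dd}
If $[r]\in\mathcal F$, then an array of order $r$ with $G_{[r]}=\Lambda_{\mathcal F}$ annihilates $1,\dots,|\mathcal F|-1$.
\end{lemma}

\begin{proof}
For $S\in\mathcal F$, let $\Omega_S=\prod_{S'\in\mathcal F\setminus\{S\}}(x_S-x_{S'})$ and $G_S=\Lambda_{\mathcal F}\Omega_{[r]}/\Omega_S$. Set the other entries to zero. Lagrange interpolation gives $\sum_{S\in\mathcal F}x_S^{a-1}/\Omega_S=0$ for $1\le a\le|\mathcal F|-1$. We need only check that each $G_S$ is a power series.

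Factor $x_S-x_{S'}=x_{S\cap S'}(x_{S\setminus S'}-x_{S'\setminus S})$. The second factor is a unit if one set contains the other. Otherwise it is, up to sign, a factor of $\Lambda_{\mathcal F}$, and for fixed $S$ different sets $S'$ give different factors. Let $n_j$ be the number of members of $\mathcal F$ containing $j$. In $\prod_{S'\ne S}x_{S\cap S'}$, the exponent of $x_j$ is $n_j-1$ for $j\in S$ and zero otherwise. This monomial divides $\Omega_{[r]}$, which is a unit times $\prod_jx_j^{n_j-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:table}]
By \eqref{eq:lower}, $T_l(m)\le l+2^{m-1}$. In a complete design with $T+l+1$ periods, the arms untreated through period $l+1$ form a complete design on the last $T$ periods. Lemma~\ref{lem:early} with $a=1$ therefore gives $T_l(m)\le T_l(m-1)+l+1$ for $m\ge2$. The first inequality gives the upper bound for every entry except $T_0(3)$, $T_0(4)$, $T_1(4)$ and $T_2(4)$. The second gives these four.

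For the lower bounds, the first row holds by definition, and the first column follows from $m_0^*\le K-1=T$. By \eqref{eq:reduce}, we have $T_l(m)\ge l+n+1$ whenever an array of order $m-1$ reaches lag $l$ and annihilates $1,\dots,n$. Lemma~\ref{lem:alt} with $r=1,2,3$ then gives $T_l(2)\ge l+2$, $T_l(3)\ge l+4$ for $l\ge1$, and $T_2(4)\ge9$.

The other bounds use Lemma~\ref{lem:dd}. For $\mathcal F=\{\emptyset,\{1\},\{1,2\},\{3\},\{1,3\},[3]\}$,
\[
\Lambda_{\mathcal F}=\pm(x_1-x_3)(x_2-x_3)(x_1x_2-x_3).
\]
This contains the monomial $x_1x_2x_3$, so $T_1(4)\ge7$. If $\mathcal F$ consists of all subsets of $[3]$, the lowest-degree part of $\Lambda_{\mathcal F}$ is $\pm x_1x_2x_3\Delta_3$. This contains $x_1x_2^2x_3^3$, so $T_l(4)\ge l+8$ for $l\ge3$. Finally, let $\mathcal F$ consist of all subsets of $[m-1]$. Each index belongs to $U\cup U'$ for at most $3^{m-2}$ unordered pairs of disjoint sets, so $\Lambda_{\mathcal F}$ has degree at most $3^{m-2}$ in each variable. Hence $T_l(m)\ge l+2^{m-1}$ for $l\ge3^{m-2}$.
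\end{proof}

\subsection{Proof of Proposition~\ref{prop:unbiased}}

\begin{proof}
(a) Each arm is a simple random sample of the units, so
\[
\E[\hat h]=\frac1N\sum_{i=1}^N\sum_{d\in\D}\varphi_d(Y_i(d))=\frac1N\sum_{i=1}^Nh(\tau_i).
\]
By Lemma~\ref{lem:criterion}(a), this applies to $h=\tau_l^m$ when $m\le m_l^*$. If $m>m_l^*$, draw the units independently from either of the two compactly supported populations in Lemma~\ref{lem:criterion}(b). The observed data have the same law in both cases. An estimator unbiased in every finite population would then have two different expectations under that law, which is impossible.

(b) Lemma~\ref{lem:criterion}(a) shows that $\theta_i^2$ is estimable. Let $\theta=N^{-1}\sum_i\theta_i$ and $q=N^{-1}\sum_i\theta_i^2$. Let $v_d$ be the variance of $\lambda_d^\top Y_i(d)$ over all units, with divisor $N-1$. Neyman's formula for several arms \citep[Theorem~3]{li2017} states that
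\[
V:=\Var(\hat\theta)=\sum_d\frac{v_d}{N_d}-\frac{q-\theta^2}{N-1}.
\]
Since $\E[\hat v_d]=v_d$, $\E[\hat q]=q$ and $\E[\hat\theta^2]=\theta^2+V$,
\[
\E[\hat V]=\frac{N-1}N\sum_d\frac{v_d}{N_d}-\frac{q-\theta^2-V}{N}
=\frac{N-1}NV+\frac VN=V.\qedhere
\]
\end{proof}

\end{document}
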